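# A Short Proof of Local Superlinear Convergence for a Sparse Quasi-Newton Update Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Cheng, Dai and Diao proposed a sparse quasi-Newton method, NMCQN, in which a positive definite matrix completion is followed by a secant update. Their main theorem states that the method with the DFP formula and unit steps converges superlinearly when the initial point and matrix are close enough to the solution and to the inverse Hessian there. We derive this theorem from one descent inequality, which gives local convergence and the rate together. The proof needs no determinant recursion, no preliminary theorem on linear convergence and no Dennis–Moré criterion. We assume that the Hessian is positive definite and Lipschitz continuous at the solution. The original analysis also uses Lipschitz continuity, without listing it as a hypothesis, and we show by an example that it cannot be omitted.

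**KEYWORDS:** DFP formula, Lyapunov function, Matrix completion, Quasi-Newton methods, Sparsity, Superlinear convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is smooth and its Hessian has a known sparsity pattern. A quasi-Newton method with unit steps maintains an approximation $H_k$ to the inverse Hessian and sets

$$x_{k+1}=x_k-H_k\nabla f(x_k). \tag{2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, the next approximation is usually required to satisfy the secant condition

$$H_{k+1}y_k=s_k. \tag{3}$$

The MCQN method of Yamashita (2008) exploits sparsity by following an ordinary update with a maximum-determinant completion, at the price of losing (3). Yamashita proved local and superlinear convergence for the DFP formula, and Dai and Yamashita (2007) treated Broyden's family. Cheng *et al.* (2012) reversed the order of the two operations, so that (3) holds. Their main result, Theorem 3.2 of that paper, is the local and superlinear convergence of the resulting method, NMCQN, with the DFP formula.

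Their analysis follows Yamashita's. It rescales the variables and computes the trace and determinant of the updated matrix, in order to track the function $\mathrm{tr}(A)-\ln\det(A)$ of Byrd and Nocedal (1989). It then proves linear convergence by an induction on two inequalities, in the tradition of Broyden *et al.* (1973), and finally turns to the criterion of Dennis and Moré (1974). We know of no other proof for NMCQN. Two points in this one need correction. Its last step asserts that $H_k$ converges to the inverse Hessian, which is false in general (Remark 3.1). It also deduces Lipschitz continuity of the Hessian from twice continuous differentiability, which does not imply it.

In this paper, we keep the function of Byrd and Nocedal but use only its gradient and its convexity. Both the completion and the DFP update move the matrix almost orthogonally to this gradient. Up to a small error, the function therefore falls by a multiple of $\|H_{k+1}-H_k\|^2$. By (3), that quantity also bounds the squared ratio of successive errors. Adding a multiple of the current error to the function absorbs the small error, and the theorem follows by summation.

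Several ingredients have precedents. That the completion does not increase the function is known from Yamashita (2008) and is Lemma 3.2 of Cheng *et al.* (2012). Kanamori and Ohara (2010) interpret the completion and the secant updates as Bregman projections. Deducing superlinear convergence from (3) and $H_{k+1}-H_k\to0$ is familiar from the theory of least-change updates (see Martínez, 1990). Kumada *et al.* (2026) add a multiple of an error measure to a matrix potential, for a different BFGS method whose linear convergence they establish first. Our contribution is the direct estimate in Lemma 3.2 below, and its use to obtain local convergence and the rate in one step. No result of these papers is used in the proof.

The method is recalled in Section 2, and Section 3 contains the whole proof. Section 4, which is independent of it, shows that the theorem is false if the Hessian is merely continuous. Some conclusions are drawn in Section 5.

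## 2. The NMCQN method

All matrices are symmetric. We write $\langle P,Q\rangle=\mathrm{tr}(PQ)$, and $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Let $F$ be a symmetric set of index pairs that contains the diagonal, and suppose that

$$[\nabla^2 f(x)]_{ij}=0,\quad (i,j)\notin F. \tag{4}$$

(Equation (4) of Cheng *et al.* (2012) prints $\in$ for $\notin$. Their algorithm uses the present convention.)

The completion of a positive definite matrix $H$ is the positive definite matrix $S=H^S$ such that

$$S_{ij}=H_{ij},\quad (i,j)\in F;\qquad (S^{-1})_{ij}=0,\quad (i,j)\notin F. \tag{5}$$

These are the constraints of the subproblem by which Cheng *et al.* define $H^S$, and we use nothing else about it. They are the optimality conditions for maximizing the strictly concave function $\ln\det$ over the matrices that agree with $H$ on $F$. The positive semidefinite matrices with this property form a compact convex set containing $H$, so $S$ exists and is unique (cf. Grone *et al.*, 1984). The DFP formula is

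$$\mathrm{DFP}(S,s,y)=S-\frac{Syy^TS}{y^TSy}+\frac{ss^T}{s^Ty}, \tag{6}$$

and this matrix maps $y$ to $s$.

**Algorithm 2.1** *(NMCQN-DFP)*

Step 1. Choose $x_0$ and a positive definite matrix $H_0$. Set $k:=0$.

Step 2. Stop if $\nabla f(x_k)=0$.

Step 3. Compute $x_{k+1}$ by (2).

Step 4. Set $H_{k+1}=\mathrm{DFP}(H_k^S,s_k,y_k)$, increase $k$ by one and return to Step 2.

Cheng *et al.* also require the graph of $F$ to be chordal and $H_0^{-1}$ to vanish outside $F$. These requirements make the iteration cheap, but our analysis does not need them.

## 3. Convergence analysis

**Assumption 3.1** The point $x_*$ solves (1), and the following hold on a ball $\mathcal C=\{x:\|x-x_*\|\le b\}$ with $b>0$.

(i) $f$ is twice continuously differentiable.

(ii) $mI\preceq(\nabla^2 f(x))^{-1}\preceq MI$ for some positive constants $m$ and $M$.

(iii) $\|\nabla^2 f(x)-\nabla^2 f(x_*)\|\le L\|x-x_*\|$ for some constant $L$.

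Parts (i) and (ii) are Assumption 3.1 of Cheng *et al.* (2012). Part (iii) is weaker than the Lipschitz continuity on $\mathcal C$ that they assert immediately afterwards and use in their proof.

Put $G_*=\nabla^2 f(x_*)$ and $H_*=G_*^{-1}$. Since $\nabla f(x_*)=0$, part (ii) gives

$$\|x-x_*\|/M\le\|\nabla f(x)\|\le\|x-x_*\|/m,\quad x\in\mathcal C. \tag{7}$$

For positive definite $P$, define

$$\phi(P)=\mathrm{tr}(G_*P)-\ln\det(G_*P)-n.$$

We first record two standard properties of this function.

**Lemma 3.1** (a) We have $\phi\ge0$, and $\phi(P)\to0$ if and only if $P\to H_*$.

(b) If $0\prec P,Q\preceq\lambda I$, then

$$\phi(P)-\phi(Q)\ge\langle G_*-Q^{-1},P-Q\rangle+\frac{\|P-Q\|^2}{2\lambda^2}. \tag{8}$$

**Proof.** The value $\phi(P)$ is the sum of $\mu-1-\ln\mu$ over the eigenvalues $\mu$ of $G_*^{1/2}PG_*^{1/2}$, which gives (a). The gradient of $\phi$ at $Q$ is $G_*-Q^{-1}$. At a point $Z$ between $P$ and $Q$, its second derivative in a direction $X$ is $\|Z^{-1/2}XZ^{-1/2}\|^2\ge\|X\|^2/\lambda^2$. Taylor's formula gives (b). □

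Near $H_*$ we may take $\lambda=2M$, so that the last term of (8) is $\kappa\|P-Q\|^2$ with $\kappa=1/(8M^2)$. We now estimate the effect of one iteration, written $(x,H)\mapsto(x_+,H_+)$.

**Lemma 3.2** Under Assumption 3.1, there are constants $c,K>0$ and a neighborhood $U$ of $(x_*,H_*)$ with the following property. If $(x,H)\in U$ and $x\ne x_*$, then the iteration is well defined, $H_+$ is positive definite, and

$$\phi(H_+)\le\phi(H)-ct^2+K\varepsilon,\quad\text{where } \varepsilon=\|x-x_*\|,\quad t=\frac{\|x_+-x_*\|}{\|x-x_*\|}. \tag{9}$$

**Proof.** All limits and order symbols refer to $(x,H)\to(x_*,H_*)$ with $x\neq x_*$. By (7), the step $s=-H\nabla f(x)$ is nonzero and $O(\varepsilon)$. Hence $x_+\in\mathcal C$ and $y=\bar Gs$, where the average Hessian $\bar G$ on the segment $[x,x_+]$ is $G_*+O(\varepsilon)$ by (iii). In particular, $y$ is nonzero and $O(\varepsilon)$.

*The completion.* Let $S=H^S$. By (4) and (5), $G_*-S^{-1}$ vanishes outside $F$ and $H-S$ vanishes on $F$, so their inner product is zero. Thus (8) gives $\phi(S)\le\phi(H)$. Consequently $S\to H_*$ by Lemma 3.1(a), and (8) yields

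$$\phi(H)-\phi(S)\ge\kappa\|H-S\|^2. \tag{10}$$

*The DFP update.* Put $v=y/\|y\|$, $u=s/\|y\|=\bar G^{-1}v$ and $w=Sv$. By (6),

$$D:=S-H_+=\frac{ww^T}{v^Tw}-\frac{uu^T}{v^Tu}.$$

Both $u$ and $w$ equal $H_*v+o(1)$, and $v^TH_*v\ge m$. So the denominators stay away from zero and $D\to0$. Hence $H_+\to H_*$, the matrix $H_+$ is positive definite, and $E:=G_*-H_+^{-1}\to0$. The secant condition $H_+v=u$ gives

$$w=u+Dv,\qquad Eu=(G_*-\bar G)u=O(\varepsilon).$$

Every term below that contains $Eu$ is therefore $O(\varepsilon)$, and

$$\langle E,D\rangle=\frac{w^TEw}{v^Tw}-\frac{u^TEu}{v^Tu}=\frac{(Dv)^TE(Dv)}{v^Tw}+O(\varepsilon)=o(1)\|D\|^2+O(\varepsilon). \tag{11}$$

Inserting this in (8), with $P=S$ and $Q=H_+$, we obtain

$$\phi(S)-\phi(H_+)\ge\frac\kappa2\|S-H_+\|^2-O(\varepsilon). \tag{12}$$

*The new point.* By (2) and (3),

$$H\nabla f(x_+)=Hy-s=(H-H_+)y.$$

Since $H^{-1}$ is bounded and $y=O(\varepsilon)$, (7) gives $t=O(\|H-H_+\|)$. Hence $t^2=O(\|H-S\|^2+\|S-H_+\|^2)$, and adding (10) and (12) proves (9). □

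The main result follows by summation. It contains both Theorem 3.1 and Theorem 3.2 of Cheng *et al.* (2012).

**Theorem 3.1** Let Assumption 3.1 hold and let $\alpha\in(0,1)$. There exist $\tau_x,\tau_H>0$ such that, if $\|x_0-x_*\|\le\tau_x$ and $\|H_0-H_*\|\le\tau_H$, then Algorithm 2.1 is well defined and

$$\sum_k\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}\le\alpha^2, \tag{13}$$

where the sum is over all iterations performed. In particular, $\|x_{k+1}-x_*\|\le\alpha\|x_k-x_*\|$ at every iteration, and either the algorithm stops at $x_*$ or $x_k\to x_*$ Q-superlinearly.

**Proof.** Define

$$\Phi(x,H)=\phi(H)+2K\|x-x_*\|.$$

By Lemma 3.1(a), we can choose $0<\delta\le c\alpha^2/2$ so that the set $\{\Phi\le\delta\}$ lies in $U$ and has $x\in\mathcal C$. This set is a neighborhood of $(x_*,H_*)$, which determines $\tau_x$ and $\tau_H$. On it we have $K\varepsilon\le c/2$, and by (7) the algorithm stops only if $x=x_*$. If $x\ne x_*$, then (9) and $2t-1\le t^2$ give

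$$\Phi(x_+,H_+)-\Phi(x,H)\le-ct^2+K\varepsilon(2t-1)\le-\frac c2t^2. \tag{14}$$

Thus the iterates never leave the set. Summing (14) and using $\Phi\ge0$, we bound the left side of (13) by $2\delta/c\le\alpha^2$. Each term of the sum is then at most $\alpha^2$, and the terms tend to zero if there are infinitely many. □

**Remark 3.1** Equation (35) of Cheng *et al.* (2012) claims that $H_k\to H_*$. Take $f(\xi,\eta)=(\xi^2+\eta^2)/2+\xi^4/4$, $x_0=(a,0)^T$ and $H_0=\mathrm{diag}(1,1+a)$ with $a>0$ small. The iterates stay on the first axis, where they follow the secant method for $\xi+\xi^3=0$, and $(H_k)_{22}=1+a$ for all $k$. So the claim fails, although $H_{k+1}-H_k\to0$.

**Remark 3.2** By the inequality of arithmetic and geometric means, (13) gives

$$\|x_k-x_*\|\le(\alpha/\sqrt k)^k\,\|x_0-x_*\|,\quad k\ge1.$$

Rates of this form are known for dense updates (Rodomanov and Nesterov, 2021; Jin and Mokhtari, 2020).

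**Remark 3.3** Theorem 3.1 also holds for Broyden's family with bounded parameters, with $\tau_x$ and $\tau_H$ depending on the bound. This includes NMCQN-BFGS with unit steps. Such an update adds $\theta(v^Tw)zz^T$ to the DFP matrix, where $z=u/(v^Tu)-w/(v^Tw)$, and BFGS is the case $\theta=1$. Since $z^Tv=0$ and $z=O(\|w-u\|)$, we still have $H_+v=u$, $H_+\to H_*$ and $w-u=Dv$ for $D=S-H_+$. The only new term in (11) is $-\theta(v^Tw)z^TEz=o(1)\|D\|^2$, and the rest of the proof is unchanged.

## 4. A counterexample with a merely continuous Hessian

In this section, we show that part (iii) cannot be deleted from Assumption 3.1. We take $n=2$ and let $F$ contain all pairs, so that $H^S=H$. The iterates are constructed first, and the function is then fitted to them by disjoint local corrections of a quadratic. The same fitting device is used by Liu *et al.* (2026), whose example concerns the global convergence of DFP with Wolfe line searches.

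**Proposition 4.1** There is a function $f\in C^2(R^2)$ with $\frac12I\preceq\nabla^2f\preceq2I$, $x_*=0$ and $H_*=I$ that has the following property. Every neighborhood of $(0,I)$ contains a starting pair from which Algorithm 2.1 generates an infinite sequence with

$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=\frac1{11}.$$

**Proof.** Start from $H_0=I$ and any $g_0\ne0$. We choose nonzero vectors $g_1,g_2,\dots$ in turn, and set

$$s_k=-H_kg_k,\quad y_k=g_{k+1}-g_k,\quad H_{k+1}=\mathrm{DFP}(H_k,s_k,y_k),\quad B_k=H_k^{-1}.$$

Given $v\ne0$ and $\beta\ne0$, we use two kinds of steps.

- A *turning step* takes $g_{k+1}=\sigma v$ with $\sigma>0$ small. As $\sigma\to0$, we have $H_ky_k\to s_k$ and $s_k^Ty_k\to g_k^TH_kg_k>0$, so $B_{k+1}\to B_k$.
- A *scaling step* applies when $g_k$ is a multiple of $v$. It takes $g_{k+1}=\rho g_k$ with $\rho=-\beta v^TH_kv$. If $\rho<1$, then $H_ky_k=(1-\rho)s_k$, and (6) gives
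$$H_{k+1}=H_k+\frac{\rho}{1-\rho}\,\frac{H_kvv^TH_k}{v^TH_kv},\qquad\text{that is,}\qquad B_{k+1}=B_k+\beta vv^T.$$

A turning step followed by a scaling step thus adds $\beta vv^T$ to $B_k$, with an error as small as we wish.

We arrange the steps in rounds $N=N_0,N_0+1,\dots$, where $N_0$ is large. All constants in order symbols are absolute. Let $e_1,e_2$ be the coordinate vectors and put $v_\pm=e_1\pm e_2/N$. Round $N$ begins with a matrix $B$ satisfying $\|B-I\|\le1/N$, and adds the following terms in order:

(a) the nonzero rank-one terms in the spectral decomposition of $I-B$;

(b) the three terms $\frac1{20N}v_+v_+^T$, $\frac1{20N}v_-v_-^T$ and $-\frac1{10N}e_1e_1^T$, repeated $N^3$ times;

(c) the term $-\frac1{10}e_2e_2^T$.

Each triple in (b) sums to $e_2e_2^T/(10N^3)$, so all the terms together sum to $I-B$. Choose the turning steps so small that $\|g_{k+1}\|\le\|g_k\|/N$ and that the norms of their errors total at most $1/(N+1)$ over the round. Then the next round begins as required, and throughout round $N$,

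$$B_k=I+\lambda_ke_2e_2^T+O(1/N),\qquad 0\le\lambda_k\le1/10.$$

For large $N_0$, this keeps $B_k$ positive definite and $\rho<1$, so every step is legitimate.

We claim that every step of round $N$ satisfies

$$s_k-y_k=O(\|g_k\|/N). \tag{15}$$

At each step but the last, $g_{k+1}=O(\|g_k\|/N)$, and either $H_k=I+O(1/N)$ or $g_k$ is a multiple of $v_+$, $v_-$ or $e_1$. Hence (15) follows from $s_k-y_k=(I-H_k)g_k-g_{k+1}$. At the last step, $B_k=I+\frac1{10}e_2e_2^T+O(1/N)$, so $\rho=\frac1{11}+O(1/N)$ and $H_{k+1}=I+O(1/N)$. Here (15) follows from $s_k-y_k=(H_{k+1}-I)y_k$.

For large $N_0$, we thus have $\|g_{k+1}\|\le\|g_k\|/10$ for all $k$. Define $x_k=-\sum_{j\ge k}s_j$, so that $x_{k+1}=x_k+s_k$. Since $g_k=-\sum_{j\ge k}y_j$, (15) gives

$$x_k-g_k=O(\|g_k\|/N)$$

for $k$ in round $N$. It follows that $0<\|x_{k+1}\|\le\|x_k\|/2$ for large $N_0$, and that $\limsup\|x_{k+1}\|/\|x_k\|=1/11$.

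Finally, let $\chi$ be a fixed smooth function that equals one near the origin and is supported in the ball of radius $1/4$. Put

$$f(x)=\frac12\|x\|^2+\sum_{k\ge0}\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)(g_k-x_k)^T(x-x_k).$$

The supports of the summands are disjoint and accumulate only at the origin, and $\nabla f(x_k)=g_k$. For $k$ in round $N$, the derivatives of order $j=0,1,2$ of the $k$th summand are $O(\|x\|^{2-j}/N)$. Hence $f\in C^2(R^2)$, $\nabla f(0)=0$, $\nabla^2f(0)=I$, and $\nabla^2f=I+O(1/N_0)$ everywhere. This gives the stated bounds on the Hessian for large $N_0$.

Every tail of the sequence $(x_k,H_k)$ is a run of Algorithm 2.1 on $f$, and the pairs at which the rounds begin tend to $(0,I)$. □

## 5. Conclusions and discussion

We have derived the local and superlinear convergence of NMCQN-DFP under Assumption 3.1 from the descent inequality (14). Sparsity enters only through the orthogonality that gives (10), and the DFP formula only through the short computation (11). When $F$ contains all pairs, the completion disappears, and what remains is a proof for the classical DFP method.

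The results concern unit steps and starting data near $(x_*,H_*)$; line searches and global convergence are not treated. Proposition 4.1 shows that some condition beyond continuity of the Hessian is needed, but not that (iii) is the weakest one. For a related BFGS method, An (2026) shows that a square-Dini condition is sufficient.
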